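# The Price of the Ruling in Harmonic Periodic Scheduling and Packing

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A time-triggered bus divides time into frames. It reserves the beginning of each frame for periodic messages and leaves the rest to sporadic traffic, so the reserved part should be short. For harmonic periods, Hanen and Hanzálek [1] showed that strictly periodic schedules correspond to *ruled* packings of rectangles, in which each ordinate is a multiple of the height of its rectangle. The length of the reserved part is the width of the packing.

This paper asks what the other packings mean as schedules, and how much width is lost by excluding them. We show that they are schedules with jitter. For periods of $1,b_1,b_1b_2,\dots,b_1\cdots b_r$ frames, with each occurrence of a job executed inside one frame, we prove the following.

- Imposing the ruling, or removing all jitter, multiplies the optimal width by at most $3/2$.
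- If $b_1\ge22$ and $r\ge2$, the worst factor is exactly $4/3$. The bound $4/3$ also holds for all harmonic periods on 22 or more parallel machines with common frames.
- The optimal ruled width can be approximated within $1+\varepsilon$ in time $f(\varepsilon)$ times a fixed polynomial, for any number of periods.

For $b_1\le21$ and $r\ge2$, we only locate the worst factor in $[4/3,3/2]$.

## 2 State of the art

The equivalence in [1] extends a transformation given for powers of 2 by Lukasiewycz et al. [2]. A shelf algorithm of Coffman et al. [3] is adapted in [1] to ruled packings. Its error is at most one processing time, which gives a factor 2 for the questions above. Divisible sizes in ordinary packing were studied in [4]. Eisenbrand et al. [5] represented harmonic schedules by trees of bins, and obtained a 2-approximation for the number of machines.

The closest work is by Hanen, Grus, Hanzálek and Lenstra [6]. They minimize the ruled width in polynomial time when the processing times are also harmonic, and mention approximation as a further direction. They also give six rectangles whose optimal width grows from 3 to 4 under the ruling. Our lower bound $4/3$ is their example, extended to other periods. We know of no earlier constant upper bound below 2.

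For powers of 2, a ruled packing is also a schedule of parallel tasks on a hypercube. The best ratio we know for that problem is $1.875$ [7]. We obtain $3/2+\varepsilon$.

Our weight arguments use dual feasible functions in the sense of [8]. The outer layer of the approximation scheme is classical: dual approximation [9], and replacement of short jobs by equal pieces [10].

## 3 Ruled and free packings in the harmonic case

### 3.1 Problem definition

Let $b=(b_1,\dots,b_r)$ be a base vector of integers $b_k\ge2$, and set
$$B_0=1,\qquad B_k=b_1\cdots b_k,\qquad H=B_r,\qquad H_k=H/B_k .$$
Each of the jobs $J_1,\dots,J_n$ has a processing time $p_i>0$ and a *level* $n_i\in\{0,\dots,r\}$. Its period is $B_{n_i}$ frames. Some levels may have no job.

We identify $J_i$ with a rectangle of width $p_i$ and height $h_i=H_{n_i}$. For a set $X$ of jobs, let $h(X)=\sum_X h_i$ and $\operatorname{area}(X)=\sum_X p_ih_i$.

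A *free packing* places the rectangles in a strip of height $H$, without overlap or rotation. It is *ruled* if the ordinate of each $J_i$ is a multiple of $h_i$. We denote the least widths by $w^{\rm free}$ and $w^{\rm rul}$. By [1, Lemmas 4 and 5], a ruled packing of width $w$ exists if and only if a strictly periodic schedule uses only the first $w$ time units of each frame.

The strip consists of the unit rows $0,\dots,H-1$. A *$k$-block* is a set of rows $\{cH_k,\dots,(c+1)H_k-1\}$ with $c$ an integer. There are $B_k$ such blocks, and a ruled packing assigns each job of level $k$ to one of them. The *load* of a row is the total width of the jobs covering it. The *peak* of a block is the largest load of its rows.

Conversely, any such assignment with loads at most $w$ gives a ruled packing of width $w$. It suffices to insert the jobs by non-decreasing level and push them to the left. We therefore only construct assignments.

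A *$k$-window* is a set of frames $\{cB_k,\dots,(c+1)B_k-1\}$. There are $H_k$ of them among the frames $0,\dots,H-1$. We consider two relaxations of strict periodicity.

- A *jittered schedule* executes each job of level $k$ once in every $k$-window, in any frame of that window.
- A *rate schedule* executes $J_i$ in any $h_i$ distinct frames.

The width of a schedule is the largest total processing time in a frame. We denote the optimal widths by $w^{\rm jit}$ and $w^{\rm rate}$. A jittered schedule has the following two properties, the second by averaging.

**(P1)** Every $k$-window contains exactly $h_i/H_k$ occurrences of each job $J_i$ of level at most $k$.

**(P2)** For any set $X$ of jobs, some $k$-window contains at least $\lceil h(X)/H_k\rceil$ occurrences of jobs of $X$.

Jobs of level 0 add the same amount to all four optimal widths. In Sections 3.4 and 3.5 we can thus assume that there are none.

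### 3.2 Flip transformation of a free packing

The digit reversal of [1] can be applied to the rows of any packing.

**Lemma 1.** $w^{\rm rate}\le w^{\rm jit}\le w^{\rm free}\le w^{\rm rul}$.

**Proof.** Only the middle inequality needs a proof. Consider a free packing of width $w$ with ordinates $y_i$. Write each integer $0\le y<H$ as $y=\sum_k d_kH_k$ with $0\le d_k<b_k$, and set $\operatorname{flip}(y)=\sum_k d_kB_{k-1}$. This is a permutation of $\{0,\dots,H-1\}$.

In frame $\operatorname{flip}(y)$, execute the jobs such that $y\in[y_i,y_i+h_i)$. Their total width is at most $w$.

The frames $\operatorname{flip}(y)$ and $\operatorname{flip}(y')$ lie in the same $k$-window if and only if the digits $d_{k+1},\dots,d_r$ agree, that is, $y\equiv y'\pmod{H_k}$. The interval of a job of level $k$ contains $H_k$ consecutive integers, one in each residue class. So this job occurs once in each $k$-window. ∎

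### 3.3 Sorted shelves

A *$k$-shelf* is a ruled arrangement of jobs of level at least $k$ inside one $k$-block, in which each row is covered at most once. Its width is that of its widest job.

The *sorted shelves* of a set $X$ are built as follows. Each job of level $k$ is a $k$-shelf by itself. For $k=r,\dots,1$, sort the $k$-shelves by non-increasing width and cut the list into groups of $b_k$, the last one possibly incomplete. Stack each group into a $(k-1)$-shelf.

**Lemma 2.** Let $X_{\ge k}$ be the set of jobs of $X$ of level at least $k$. For $t>0$, the number of sorted $k$-shelves of width at least $t$ is
$$\big\lceil h(\{J_i\in X_{\ge k}:p_i\ge t\})/H_k\big\rceil ,$$
and the same holds with strict inequalities. The total width of the sorted $k$-shelves is at most $\operatorname{area}(X_{\ge k})/H_k+\max_X p_i$.

**Proof.** If $N$ of the $k$-shelves pass the threshold, then $\lceil N/b_k\rceil$ groups do. The count follows by downward induction on $k$, since $\lceil\lceil x\rceil/b_k\rceil=\lceil x/b_k\rceil$. For the total width, bound $\lceil x\rceil$ by $x+1$ and integrate over $0<t\le\max_X p_i$. ∎

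### 3.4 The ratio 3/2

The idea is to use the row of the widest job only as a last resort. This compensates for the additive term of Lemma 2 at all levels at once.

**Theorem 1.** For every instance, $w^{\rm rul}\le\frac32w^{\rm jit}\le\frac32w^{\rm free}$. If $b_1\ge3$, then $w^{\rm rul}\le\frac32w^{\rm rate}$.

**Proof.** Consider a jittered schedule, or a rate schedule if $b_1\ge3$, and scale its width to 1. The total area is at most $H$. Call a job *wide* if $p_i>1/2$, and *narrow* otherwise.

A frame contains at most one wide job, so the wide jobs have total height at most $H$. By Lemma 2 they form at most one sorted 0-shelf, which we put in the strip. Let $z$ be a row of largest load, and let $P\le1$ be this load.

Now insert the narrow jobs by non-decreasing level, keeping all loads at most $3/2$. A job goes to the block containing $z$ only if it fits in no other block.

Suppose that a job of width $p\le1/2$ and level $k\ge1$ fits nowhere. Let $M(v)$ be the current peak of the $k$-block $v$. Then
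$$M(v)>\tfrac32-p\ge1\quad\text{for every }v. \tag{1}$$
Set $\Sigma=p+\sum_vM(v)$. Each $k$-block is covered by one wide job of level less than $k$, or holds one $k$-shelf of wide jobs, or meets no wide job. The narrow jobs placed so far load all rows of a $k$-block equally. Hence Lemma 2 gives
$$\Sigma\le B_k+P. \tag{2}$$

*Case $B_k\ge3$.* Let $v_1$ be the $k$-block containing $z$. Since $M(v_1)>1\ge P$, some narrow job covers $z$. Let $s$ be its width, so that $M(v_1)\ge P+s$.

This job did not fit in any other block of its level, and such a block exists. So some $k$-block $v_2\ne v_1$ has $M(v_2)>3/2-s$. Applying (1) to the remaining blocks, we get
$$\Sigma>(P+s)+(\tfrac32-s)+(\tfrac32-p)+p+(B_k-3)=B_k+P,$$
which contradicts (2).

*Case $B_k=2$.* Here $k=1$ and the schedule is jittered. By (1), $\Sigma>3-p\ge5/2$. Let $q_0\ge q_1$ be the widths of the two 1-shelves of wide jobs, a missing shelf having width 0. Let $\nu$ be the total width of the narrow jobs of level 1. Since $\Sigma\le q_0+q_1+\nu$, it suffices to prove
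$$q_0+q_1+\nu\le\tfrac52. \tag{3}$$
A 1-window has two frames and contains every job of level 1. If $q_1=0$, a window containing a widest job gives $q_0+\nu\le2$. Otherwise, by Lemma 2 and (P2), some 1-window contains two occurrences of width at least $q_1>1/2$. Then $2q_1+\nu\le2$ and $q_0-q_1<1/2$, which gives (3). ∎

### 3.5 The ratio 4/3 for $b_1\ge22$

**Theorem 2.** If $b_1\ge22$, then $w^{\rm rul}\le\frac43w^{\rm jit}\le\frac43w^{\rm free}$.

We fix a jittered schedule of width 1, write $B=b_1$, and call the $B$ blocks of level 1 *bins*. Jobs and shelves receive a class and two weights according to their width. The weight of a set is the sum of the weights of its members.

| width | $(0,\frac14]$ | $(\frac14,\frac13]$ | $(\frac13,\frac12]$ | $(\frac12,\frac23]$ | $(\frac23,1]$ |
|---|---|---|---|---|---|
| class | T | S | A | C | L |
| $\varphi$ | 0 | 0 | 1 | 1 | 2 |
| $\psi$ | 0 | 1 | 1 | 2 | 2 |

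We pack one bin directly, and reduce the rest to a one-dimensional problem.

**Lemma 3.** One bin can be packed with loads at most $4/3$ so that the set $Q$ of sorted 1-shelves of the remaining jobs satisfies $\varphi(Q)\le2(B-1)$.

**Proof.** The L-jobs have total height at most $H$. Write this height as $eH_1+u$, with $e\in\{0,\dots,B-1\}$ and $0\le u\le H_1$. Sort the L-jobs by non-increasing height. Each height divides $eH_1$ and all earlier heights, so some initial segment has height exactly $eH_1$. Stack the other L-jobs in this order from the bottom of the bin.

Call the jobs of classes A and C *medium*, and scan them by non-increasing height. Add each one to one of two piles hanging from the top of the bin, provided the height of that pile stays at most $H_1-u$. Reject the job if neither pile accepts it. All ordinates are ruled, and all loads are at most $4/3$.

We claim that the set $Y$ of rejected jobs satisfies
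$$h(Y)\le2(B-1-e)H_1. \tag{4}$$
Assume $Y\neq\emptyset$. Let $k$ be the level of the last rejected job, and let $u'=H_k\lceil u/H_k\rceil$. When that job was rejected, both piles had height exactly $H_1-u'$. The jobs then in the piles, and those of $Y$, all have level at most $k$.

By (P2), some $k$-window has at least $(eH_1+u')/H_k$ frames with an L-job. These frames contain no medium job, and the others contain at most two each. By (P1), the medium jobs of level at most $k$ thus have total height at most $2(H-eH_1-u')$. Subtracting the two piles gives (4).

By Lemma 2, $Q$ has $e$ shelves of class L and $\lceil h(Y)/H_1\rceil$ shelves of class A or C. The result follows from (4). ∎

A *threshold function* is an indicator $[p\ge t]$ or $[p>t]$ with $t>0$. Let $g$ be a sum of $d\ge1$ threshold functions, and suppose that every frame has $g$-weight at most an integer $c$. Then $\sum_i g(p_i)h_i\le cH$. Each ceiling in Lemma 2 adds less than 1, so
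$$g(Q)\le cB+d-1. \tag{5}$$
Since $p>\psi(p)/4$, every frame has $\psi$-weight at most 3. Hence $\psi(Q)\le3B+1$.

**Lemma 4.** If $B\ge22$, the shelves of $Q$ that are not of class T fit in $B-1$ bins of capacity $4/3$.

**Proof.** We first fill some bins with sets of $\psi$-weight 4. After $j$ such bins, let $m=B-1-j$, and let $R$ be the set of unpacked shelves not of class T. We maintain
$$\varphi(R)\le2m,\qquad \psi(R)\le3m+4-j. \tag{6}$$
These inequalities hold for $j=0$.

If $\psi(R)\le3m$, we finish as follows. Give each L-shelf its own bin, and put the A- and C-shelves in the other bins, at most two per bin. This is possible by (6). As long as an S-shelf remains, one of the $m$ bins has $\psi$-weight at most 2. Its load is at most 1, because $p\le\psi(p)/2$ outside class T. So it accepts the S-shelf.

Now assume $\psi(R)>3m$. Then $j\le3$ and $m\ge18$. Let $\sigma=2m-\varphi(R)\ge0$. The number of shelves of class S or C in $R$ is
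$$\psi(R)-\varphi(R)\ge m+1+\sigma. \tag{7}$$
Fill the next bin by the first applicable rule:

1. Take two C-shelves.
2. If $\sigma\ge2$, take the four widest S-shelves.
3. Take shelves of classes (L, S) or (A, A, S) with total width at most 1, and add one more S-shelf.

If rule 1 does not apply, (7) provides at least $m+\sigma$ shelves of class S, which is enough for rules 2 and 3. Each rule respects the capacity and preserves (6). It remains to show that some rule applies.

Suppose that none does, so that $\sigma\le1$. Define three widths:

- $s$ is the least width of an S-shelf of $R$;
- $a$ is the width of the second narrowest A-shelf of $R$, or 1 if there are fewer than two;
- $\ell$ is the least width of an L-shelf of $R$, or 2 if there is none.

Since rule 3 fails, $\ell+s>1$ and $2a+s>1$. Consider the following sum of four threshold functions:
$$g(p)=[p\ge s]+[p\ge a\text{ or }p>\tfrac12]+2\,[p\ge\ell].$$

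We check that every frame has $g$-weight at most 4. Jobs of positive weight have width at least $s>1/4$, so a frame has at most three of them. A job of width at least $\ell$ has weight 4 and excludes all the others. Without such a job, a weight of 5 or more requires three jobs, two of them of weight 2. None of the three can be wider than $1/2$, so their total width would be at least $2a+s>1$. Therefore (5) gives $g(Q)\le4B+3$.

On $R$, the function $g$ equals 1 on class S and $2\varphi$ on the other classes, except that the narrowest A-shelf may have weight 1. Hence
$$g(R)\ge2(2m-\sigma)+(m+\sigma)-1\ge5m-2.$$
Each of the $j$ filled bins contains a shelf wider than $1/2$ or two shelves of width at least $s$, so its $g$-weight is at least 2. It follows that
$$5(B-1-j)-2+2j\le4B+3.$$
Thus $B\le10+3j\le19$, a contradiction. ∎

**Proof of Theorem 2.** Apply Lemmas 3 and 4. Then add the T-shelves one by one to the $B-1$ bins of Lemma 4. If a shelf of width $p\le1/4$ fits nowhere, the total width of $Q$ exceeds
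$$(B-1)(\tfrac43-p)+p\ \ge\ \tfrac{13}{12}(B-1)+\tfrac14\ \ge\ B+1,$$
where the last step uses $B\ge22$. This contradicts Lemma 2. Placing the shelves of each bin side by side gives a ruled packing of width at most $4/3$. ∎

### 3.6 Tightness

Part (a) of the next lemma extends the example of [6, Fig. 2], which has $b=(2,2)$.

**Lemma 5.** For every base vector with $r\ge2$, there are

(a) an instance with $w^{\rm free}\le3$ and $w^{\rm rul}\ge4$;

(b) an instance with $w^{\rm rate}\le2$ and $w^{\rm rul}\ge3$.

**Proof.** We only use levels 1 and 2, so after scaling the heights we can assume $r=2$. Let $c=b_2$ be the height of a job of level 1.

(a) Take two jobs of level 1 and width 1. At level 2, take two jobs of width 2 and $H-c-1$ jobs of width 3. Place the jobs of level 1 at $[0,1]\times[0,c]$ and $[2,3]\times[1,c+1]$. The jobs of width 2 fit in rows 0 and $c$, and those of width 3 fit above.

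In a ruled packing of width less than 4, the jobs of width 3 are alone in their rows. The other $c+1$ rows contain at most one whole 1-block, which must receive both jobs of level 1. The two jobs of width 2 must then share the last row, a contradiction.

(b) Take three jobs of level 1 and width 1, and $H-2c+1$ jobs of level 2 and width 2. Give each of the latter its own frame. Distribute the $3c$ other occurrences cyclically, job after job, over the remaining $2c-1$ frames. This is a rate schedule of width 2.

In a ruled packing of width less than 3, only $2c-1$ rows are available to the jobs of level 1. All three must then share one block, a contradiction. ∎

**Corollary 1.** Fix a base vector with $r\ge2$. If $b_1\ge22$, the maxima of $w^{\rm rul}/w^{\rm free}$ and $w^{\rm rul}/w^{\rm jit}$ over all instances both equal $4/3$. If $b_1\ge3$, the maximum of $w^{\rm rul}/w^{\rm rate}$ equals $3/2$.

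### 3.7 Approximation

We now compute a nearly optimal ruled packing. At most $n$ children of a block contain jobs of higher level, so replacing each $b_k$ by $\min(b_k,n+1)$ does not change $w^{\rm rul}$. We assume that this has been done. We first solve the problem exactly for a bounded integer width.

**Lemma 6.** Suppose that the $p_i$ are integers. Given an integer $K$, one can find a ruled packing of width at most $K$, or decide that none exists, in time $f(K)$ times a fixed polynomial in the input size.

**Proof.** We can assume that all $p_i\le K$. Let $c_k\in\mathbb N^K$ count the jobs of level $k$ of each width. For $x\in\mathbb N^K$, let $I_k(x)$ consist of the jobs of level less than $k$, together with $x_d$ jobs of level $k$ and width $d$ for each $d$. An instance is *feasible* if it has a ruled packing of width at most $K$.

Say that $y\in\mathbb N^K$ *covers* $x$ at level $k$ if the widths counted by $x$ can be packed into one-dimensional slots, using $b_ky_d$ slots of capacity $d$ for each $d$. If $y$ covers $x$ and $I_{k-1}(c_{k-1}+y)$ is feasible, then so is $I_k(x)$. Indeed, each added job of level $k-1$ is a container offering $b_k$ slots.

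Conversely, suppose that $I_k(x)$ is feasible. We show that some $y$ covering $x$ makes $I_{k-1}(c_{k-1}+y)$ feasible and satisfies
$$\|y-x/b_k\|_\infty\le F:=K^22^K. \tag{8}$$
In each $(k-1)$-block that has jobs of level $k$, replace them by one container. Its width is their largest total width in a $k$-block, so the peak does not change.

The *type* of a slot is its capacity together with the multiset of widths that it holds. There are at most $D=K2^K$ types. By exchanging slots between containers of equal width, we can ensure that all but at most $D$ containers have $b_k$ slots of a single type.

Split each single-type container into containers whose widths are the elements of its multiset, and leave them in the same block. No load increases. If $z_d$ containers of width $d$ arise in this way, they hold exactly $b_kz_d$ jobs of width $d$. The other containers hold at most $b_kDK$ jobs. Hence the resulting vector $y$ satisfies
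$$x_d/b_k-DK\le z_d\le x_d/b_k,\qquad z_d\le y_d\le z_d+D,$$
which proves (8).

Define $\bar x_r=c_r$ and $\bar x_{k-1}=c_{k-1}+\bar x_k/b_k$. Since $b_k\ge2$, a deviation of at most $2F$ from $\bar x_k$ leads by (8) to a deviation of at most $2F$ from $\bar x_{k-1}$. So the instance is feasible if and only if there are vectors $x_r=c_r,x_{r-1},\dots,x_0$ in $\mathbb N^K$ such that:

- $\|x_k-\bar x_k\|_\infty\le2F$ for all $k$;
- $x_{k-1}-c_{k-1}$ is non-negative and covers $x_k$ at level $k$, for all $k\ge1$;
- the widths counted by $x_0$ sum to at most $K$.

This is a path problem with $r+1$ layers of at most $(4F+1)^K$ nodes. Each arc is tested by an integer program with at most $D$ variables, namely the numbers of slots of each type. Lenstra's algorithm [11] solves it in time a function of $D$ times a fixed polynomial. The entries of $x_k$ are at most $n+2F$, so the packing can be recovered from a path within the stated time. ∎

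The next lemma lets us exchange short jobs for others. We write $Y_{\le k}$ for the jobs of $Y$ of level at most $k$.

**Lemma 7.** Suppose that a ruled packing of $X\cup Y$ of width at most $w$ is given, where $X$ and $Y$ are disjoint. Let $Y'$ be a set of jobs of width at most $\delta$, and let $\eta\ge0$ satisfy
$$\operatorname{area}(Y'_{\le k})\le\operatorname{area}(Y_{\le k})+\eta H\quad\text{for all }k.$$
Then a ruled packing of $X\cup Y'$ of width at most $w+\eta+\delta$ can be found in polynomial time.

**Proof.** Keep the assignment of $X$, and let $M_X(v)$ be the peak of $v$ under $X$ alone. The jobs of $Y_{\le k}$ load the rows of a $k$-block equally. Summing over the $k$-blocks gives
$$\sum_vM_X(v)+\operatorname{area}(Y_{\le k})/H_k\le wB_k .$$
Insert the jobs of $Y'$ by non-decreasing level, each in a block of least peak. Before a job of level $k$ is inserted, the peaks of the $k$-blocks sum to at most $(w+\eta)B_k$. The new peak is therefore at most $w+\eta+\delta$.

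To run in polynomial time, store only the blocks that received a job, their ancestors, and the children of all these blocks. ∎

**Theorem 3.** For every $\varepsilon>0$, a ruled packing of width at most $(1+\varepsilon)w^{\rm rul}$ can be computed in time $f(\varepsilon)$ times a fixed polynomial in the input size. The base vector is part of the input.

**Proof.** Let $\delta=1/q$ for a positive integer $q$, and consider a target width, scaled to 1. Let $Y$ be the set of jobs of width at most $\delta$, and $X$ the set of other jobs. Put
$$N_k=\big\lfloor\operatorname{area}(Y_{\le k})/(\delta H_k)\big\rfloor .$$
Let $Y'$ consist of jobs of width $\delta$, with $N_0$ of them at level 0 and $N_k-b_kN_{k-1}$ at each level $k\ge1$. These numbers lie between 0 and $2n+1$. Moreover $\operatorname{area}(Y'_{\le k})=\delta H_kN_k$, so
$$\operatorname{area}(Y_{\le k})-\delta H\le\operatorname{area}(Y'_{\le k})\le\operatorname{area}(Y_{\le k}).$$

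Round the widths in $X$ up to multiples of $\delta^2$, which multiplies them by at most $1+\delta$. If $w^{\rm rul}\le1$, then by Lemma 7 the rounded instance $X\cup Y'$ has a ruled packing of width at most $(1+\delta)^2$.

Apply Lemma 6 with unit $\delta^2$ and $K=(q+1)^2$. If it finds no packing, the target is below $w^{\rm rul}$. Otherwise, apply Lemma 7 with $Y$ and $Y'$ exchanged and $\eta=\delta$. This packs the original jobs in width at most $(1+\delta)^2+2\delta\le1+5\delta$.

Try the targets $(1+\delta)^t\max_ip_i$ for $t=0,1,\dots$ until one succeeds. Since $\max_ip_i\le w^{\rm rul}\le n\max_ip_i$, this takes $O(q\log(n+1))$ trials. The resulting width is at most $(1+\delta)(1+5\delta)w^{\rm rul}$, so $q=\lceil11/\varepsilon\rceil$ suffices. ∎

For $r=1$ the problem contains $P\|C_{\max}$, which is strongly NP-hard. So there is no fully polynomial scheme unless P = NP.

### 3.8 Parallel machine case

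Consider $m\ge2$ identical machines with common frames and a common width. In a strictly periodic schedule, each job stays on one machine. Stacking the $m$ strips gives a one-machine instance with base vector $(m,b_1,\dots,b_r)$, in which all levels are increased by one [6, Theorem 1].

Give frame $t$ of machine $\mu\in\{0,\dots,m-1\}$ the number $mt+\mu$. The jittered schedules of the new instance are then exactly the $m$-machine schedules in which each occurrence chooses both its machine and a frame of its window. Theorems 1 and 2 and Lemma 5 give the following.

**Corollary 2.** On $m$ machines with common frames and harmonic periods, forbidding both jitter and migration multiplies the optimal width by at most $3/2$. For $m\ge22$ the factor is at most $4/3$, and this is attained whenever $r\ge1$.

The rows can also be read as $H$ processors, and the horizontal axis as time. Let $C^*$ be the optimal non-preemptive makespan when each $J_i$ runs simultaneously on any $h_i$ processors.

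**Corollary 3.** We have $w^{\rm rul}\le\frac32C^*$. In particular, non-preemptive makespan scheduling of independent tasks on subcubes of a hypercube has a polynomial $(3/2+\varepsilon)$-approximation for every fixed $\varepsilon>0$.

**Proof.** Remove the jobs of level 0 and scale $C^*$ to 1. With processors read as frames, an optimal schedule is a rate schedule of width at most 1. So the proof of Theorem 1 applies once (3) is checked for $b_1=2$.

At most two narrow jobs of level 1 run at any time, and at most one while the longest wide job runs. Thus $\nu\le2-q_0$, which suffices if $q_1=0$.

If $q_1>0$, all jobs with $p_i\ge q_1$ run throughout $(1-q_1,q_1)$. By Lemma 2 they occupy more than $H/2$ processors, so no narrow job of level 1 runs in this interval. Hence $\nu\le2-q_0-(2q_1-1)$, and $q_0+q_1+\nu\le3-q_1<5/2$.

For $b=(2,\dots,2)$ every block is a subcube, and $C^*$ is a lower bound on the hypercube optimum. The second claim then follows from Theorem 3. ∎

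## 4 Conclusion

After the flip, a free packing is a schedule with jitter. Making it strictly periodic costs a factor of at most $3/2$ in width, and exactly $4/3$ in the worst case when $b_1\ge22$ and $r\ge2$. The best strictly periodic width admits an efficient approximation scheme. It remains open whether $4/3$ is also the worst factor for $b_1\le21$.
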